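\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts}

\def\s{\sigma}
\def\t{\tau}
\def\r{\rho}
\def\e{\varepsilon}
\def\E{{\bf E}}
\def\Ex{\E^x}
\def\L{{\mathbb L}}
\def\C{{\mathcal C}}
\def\M{{\mathfrak M}}
\def\I{{\mathcal I}}

\begin{document}

\begin{center}
\Large\bf
Optimality of Threshold Stopping Times for Diffusion Processes: a Proof by One Switch of Supermartingales
\\[0.5cm]
\large\rm Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the Arkin--Slastnikov criterion for a threshold stopping time to be optimal among all stopping times. The setting is theirs: a regular It\^o diffusion in an open interval and a continuous payoff that is bounded below, positive somewhere, $C^2$ above the threshold and right differentiable at it. The proof follows the discounted payoff until the process first falls to the threshold, and the discounted increasing fundamental solution afterwards. It involves no local time term and no theory of excessive functions. Their criterion for the continuation set to be a semi-interval also follows, under their left-end condition but without their right-end condition. The differential inequality in both criteria is necessary almost everywhere, and everywhere for continuous coefficients. At zero discount rate, never stopping is taken to pay the upper limit of the payoff.
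\end{abstract}

{\bf 1. Introduction.} \quad
Let $X_t$, $t\ge0$, be a regular diffusion which stays in an open interval $\I=\,]l,r[$, $-\infty\le l<r\le\infty$, and satisfies
$$
dX_t=a(X_t)\,dt+\s(X_t)\,dW_t,\qquad X_0=x.
$$
Regularity means that every point of $\I$ is hit with positive probability from every other point. Put $\L f=af'+\frac12\s^2f''$ and fix a discount rate $\r\ge0$.

We call $f$ \emph{smooth} on an open interval if $f'$ exists and is locally absolutely continuous there. Then $f''$ stands for a fixed Borel version of the second derivative. As in \cite{AS13}, $\psi$ and $\varphi$ denote the positive strictly increasing and strictly decreasing fundamental solutions of
\begin{equation}\label{ode}
\L u=\r u\quad\mbox{on }\I .
\end{equation}
They need only be smooth in the above sense. This covers classical ($C^2$) solutions. It also covers the almost everywhere solutions available when $\s>0$ and $(1+|a|)/\s^2$ is locally integrable: on the exceptional null set, define $u''$ by the equation.

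The payoff $g$ is a continuous function on $\I$, bounded below and positive at some point $x_0$. Write $Y_t=e^{-\r t}g(X_t)$. The problem is to find
\begin{equation}\label{problem}
U(x)=\sup_{\t\in\M}\Ex Y_\t ,
\end{equation}
where $\M$ consists of all stopping times of $X$, finite or not. The reward for never stopping is left implicit in \cite{AS13}. We put $Y_\infty=0$ if $\r>0$, as in \cite{AS15a}, and $Y_\infty=\limsup_{t\to\infty}g(X_t)$ if $\r=0$. The alternative $Y_\infty=0$ for $\r=0$ is treated in Section 5.

We also keep from \cite{AS13} the left-end conditions
\begin{equation}\label{left}
\psi(l+0)=0,\qquad \lim_{x\downarrow l}g(x)/\varphi(x)=0 .
\end{equation}
When $\r>0$, the first is never used and the second is used only in Theorem~2\,ii).\\

{\bf 2. Background.} \quad
For $p\in\I$ let
$$
\t_p=\inf\{t\ge0:\ X_t\ge p\},\qquad V_p(x)=\Ex Y_{\t_p},\qquad h(p)=g(p)/\psi(p).
$$
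The main theorem of Arkin and Slastnikov \cite[Theorem 2]{AS13} characterizes the thresholds $p^*$ for which $U=V_{p^*}$. Its companion \cite[Theorem 3]{AS13} says when the continuation set $\C=\{U>g\}$ equals $]l,p^*[$. See \cite{A15,AS17} for their subsequent work on this question.

The usual route to sufficiency is to show that $V_{p^*}$ is $\r$-excessive. This function is pasted at $p^*$ from $h(p^*)\psi$ and $g$, so it may have a corner, which the process crosses infinitely often. In \cite{AS13,AS15b} the pasting point is handled by the It\^o--Tanaka formula. For closely related statements, Crocce and Mordecki \cite[Theorem 3.1]{CM} use the Riesz representation of excessive functions, and Alvarez and Matom\"aki \cite[Lemma 3.2]{AM} use the Martin representation. In \cite[Theorem 3]{AS15a} the question is reduced to excessivity of $g$ for the process absorbed at $p^*$, by means of the description of excessive functions due to Lamberton and Zervos \cite{LZ}. One can also appeal to the characterization by concavity in Dayanik and Karatzas \cite{DK}. Several of these works allow more general processes or payoffs than \cite{AS13}.

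The martingale method of Beibel and Lerche \cite{BL} (see also \cite{Al}) is more elementary. If $p^*$ maximizes $h$, then $h(p^*)e^{-\r t}\psi(X_t)$ is a supermartingale dominating $Y_t$, and this solves the problem for $x\le p^*$. As noted in the introduction of \cite{LZ}, it does not by itself settle the case $x>p^*$.

Our observation is that the same supermartingale disposes of the corner. For $x>p^*$ we follow $Y_t$ until $X$ first reaches $p^*$, then pass to the Beibel--Lerche supermartingale \emph{and never switch back}. Later crossings of $p^*$ play no part, and It\^o's formula is never applied to $V_{p^*}$. Switching supermartingales at a stopping time is a classical device (see \cite[Chapter II]{N}). Here it replaces the analytic results just listed.

Section 3 collects the standard facts we need, with proofs. Section 4 contains the two criteria and their proofs. Section 5 comments on the assumptions.\\

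{\bf 3. Supermartingales and threshold stopping times.} \quad
Three textbook results are taken for granted.
\begin{itemize}
\item It\^o's formula, which keeps its usual form for smooth functions \cite[Sections 3.3 and 3.7]{KS}.
\item Optional sampling: a continuous supermartingale $N$ bounded below by a constant has an integrable limit $N_\infty$, and $\E N_\t\le\E N_\theta$ for stopping times $\theta\le\t\le\infty$ \cite[Section 1.3]{KS}.
\item A regular diffusion leaves each compact subinterval of $\I$ in finite time a.s.\ \cite[Section VII.3]{RY}.
\end{itemize}
Since $g$ is bounded below, so is $Y$, and $Y_\infty\le\limsup_{t\to\infty}Y_t$. Hence optional sampling shows that, for a continuous supermartingale $Z$ with nonrandom $Z_0$,
\begin{equation}\label{dom}
Z_t\ge Y_t\ \mbox{ for all }t<\infty\quad\Longrightarrow\quad U(x)\le Z_0 .
\end{equation}

{\sc Lemma.} {\it Let $J\subset\I$ be an open interval, $x\in J$, and let $\theta$ be the exit time of $X$ from $J$. Let $f$ be continuous on $\I$, smooth and bounded below on $J$, with $\L f\le\r f$ on $J$. Then $e^{-\r(t\wedge\theta)}f(X_{t\wedge\theta})$ is a continuous supermartingale bounded below.}
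\medskip

{\it Proof.} Exhaust $J$ by compact intervals, with exit times $\theta_n\uparrow\theta$. By It\^o's formula the bounded process $e^{-\r(t\wedge\theta_n)}f(X_{t\wedge\theta_n})$ is a local martingale plus a nonincreasing process, so it is a supermartingale. Let $n\to\infty$ and apply the conditional Fatou lemma. \quad$\Box$
\medskip

Two well-known facts follow.
\medskip

{\bf Corollary.} {\it For every $p\in\I$ one has $\psi'(p)>0$, and}
\begin{equation}\label{Vp}
V_p(x)=h(p)\psi(x)\ \mbox{ for }x\le p,\qquad V_p(x)=g(x)\ \mbox{ for }x\ge p .
\end{equation}

{\it Proof.} If $\psi'(p)=0$, then $f=(\psi(p)-\psi)^+$ is smooth on $\I$ and $\L f\le0\le\r f$. For $X_0=p$ the nonnegative supermartingale $e^{-\r t}f(X_t)$ starts at zero and so stays there. Then $X$ never goes below $p$, contrary to regularity.

In (\ref{Vp}) only $x<p$ needs proof. By the Lemma for $\pm\psi$, the process $N_t=e^{-\r(t\wedge\t_p)}\psi(X_{t\wedge\t_p})$ is a bounded martingale, so it suffices to check that $Y_{\t_p}=h(p)N_\infty$. This is clear on $\{\t_p<\infty\}$. On $\{\t_p=\infty\}$ both sides vanish, as is evident for $\r>0$.

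For $\r=0$, on this event $\psi(X_t)$ converges and $X$ leaves every compact subinterval of $\I$, so $X_t\to l$. Also, $\psi$ and $-\varphi$ are then both scale functions, so $\varphi$ is an affine function of $\psi$ and is bounded near $l$. Thus (\ref{left}) gives $N_\infty=Y_\infty=0$. \quad$\Box$\\

{\bf 4. Optimality of a threshold and structure of the continuation set.} \quad
Fix $p^*\in\I$. Throughout this section, as in \cite{AS13}, $g$ is $C^2$ on $]p^*,r[$ and has a right derivative $g'(p^*{+}0)$. The conditions of the criterion are
\begin{align}
&h(p)\le h(p^*)\quad\mbox{for }p<p^*;\label{A}\\
&\psi(p^*)\,g'(p^*{+}0)\le\psi'(p^*)\,g(p^*);\label{B}\\
&\L g(p)\le\r g(p)\quad\mbox{for }p>p^*.\label{Cc}
\end{align}

{\sc Theorem 1} (\cite[Theorem 2]{AS13}). {\it

\emph{i)} Under (\ref{A})--(\ref{Cc}), the time $\t_{p^*}$ is optimal in (\ref{problem}) for every $x\in\I$.

\emph{ii)} Conversely, optimality of $\t_{p^*}$ for every $x\in\I$ implies (\ref{A}), (\ref{B}), and (\ref{Cc}) at almost every point. It implies (\ref{Cc}) at every point if $a,\s$ are continuous on $]p^*,r[$, or if $\psi,\varphi$ are classical solutions of (\ref{ode}).}
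\medskip

{\sc Theorem 2} (cf.\ \cite[Theorem 3]{AS13}). {\it

\emph{i)} Under (\ref{A}) with strict inequality, (\ref{B}) and (\ref{Cc}), one has $\C=\,]l,p^*[$.

\emph{ii)} Conversely, $\C=\,]l,p^*[$ implies (\ref{A}) with strict inequality, (\ref{B}), and (\ref{Cc}) in the sense of Theorem 1\,\emph{ii)}.}
\medskip

The proof of necessity in \cite{AS13} relies on the continuity of $\L g$. In that case ``almost every'' and ``every'' are the same, so nothing is lost in the above formulation. Theorem 2\,ii) omits the hypothesis $\limsup_{x\uparrow r}\max(0,h(x))=0$ made there.
\medskip

{\it Proof of Theorem 1.} \ i) Put $c=h(p^*)$.
\smallskip

\emph{Step 1: $g\le c\psi$ on $\I$.} By (\ref{A}), we only have to exclude $h(y)>c$ for some $y>p^*$. For such a $y$, the function $f=g-h(y)\psi$ satisfies $f(p^*)<0=f(y)$, and $\L f\le\r f$ on $]p^*,y[$. If $\theta$ is the exit time from this interval, the Lemma gives
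$$
f(x)\ \ge\ \Ex e^{-\r\theta}f(X_\theta)\ \ge\ f(p^*),\qquad p^*<x<y .
$$
Hence $f'(p^*{+}0)\ge0$. But (\ref{B}) gives $f'(p^*{+}0)\le(c-h(y))\psi'(p^*)<0$, a contradiction.
\smallskip

\emph{Step 2: the switch.} By Step 1, $c\ge h(x_0)>0$, and $M_t=c\,e^{-\r t}\psi(X_t)$ dominates $Y_t$. By the Lemma, $M$ is a positive supermartingale. For $x\le p^*$, (\ref{dom}) and (\ref{Vp}) now give $U(x)\le c\psi(x)=V_{p^*}(x)$.

For $x>p^*$, let $T$ be the first hitting time of $p^*$, and set
$$
Z_t=Y_t\ \mbox{ for }t<T,\qquad Z_t=M_t\ \mbox{ for }t\ge T .
$$
Then $Z\ge Y$. Since $Y_T=M_T$ on $\{T<\infty\}$,
$$
Z_t=Y_{t\wedge T}+(M_t-M_{t\wedge T}).
$$
The first term is a supermartingale by (\ref{Cc}) and the Lemma on $]p^*,r[$. The second is a supermartingale by optional sampling for $M$. So (\ref{dom}) gives $U(x)\le Z_0=g(x)=V_{p^*}(x)$. Thus $\t_{p^*}$ is optimal for every $x$.
\medskip

ii) Given $p\in\I$, take $x<\min(p,p^*)$. By (\ref{Vp}), the inequality $V_p(x)\le V_{p^*}(x)$ reads $h(p)\le h(p^*)$. This proves (\ref{A}), and also $h'(p^*{+}0)\le0$, which is (\ref{B}).

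For (\ref{Cc}) we use only that $U=g$ on $]p^*,r[$. Let $y>p^*$ be a point at which $\psi$ and $\varphi$ are twice differentiable and satisfy (\ref{ode}) in the ordinary sense. Since $\psi'\varphi-\psi\varphi'>0$, some linear combination $u$ of $\psi$ and $\varphi$ has $u(y)=g(y)$ and $u'(y)=g'(y)$. Then
$$
\tfrac12\s^2(y)\,(g-u)''(y)=\L g(y)-\r g(y).
$$
If this number were positive, we would have $g>u$ at both points $y\pm\e$ for a small $\e>0$. With $\theta$ the exit time from $]y-\e,y+\e[$, the Lemma for $\pm u$ would give
$$
U(y)\ \ge\ \E^y e^{-\r\theta}g(X_\theta)\ >\ \E^y e^{-\r\theta}u(X_\theta)=u(y)=g(y),
$$
which is false. So (\ref{Cc}) holds at $y$. Almost every point is of the kind considered, and every point is if $\psi,\varphi$ are classical solutions. If $a,\s$ are continuous, then so is $\L g-\r g$, and the inequality extends to all points. \quad$\Box$
\medskip

{\it Proof of Theorem 2.} \ i) By Theorem 1 and (\ref{Vp}), $U-g$ equals $(h(p^*)-h)\psi>0$ on $]l,p^*[$ and vanishes on $[p^*,r[$.
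\smallskip

ii) Here $U=g$ on $[p^*,r[$, so (\ref{Cc}) follows as above. For $p>p^*$, the inequality $V_p(p^*)\le g(p^*)$ reads $h(p)\le h(p^*)$, and this yields (\ref{B}).

Suppose that $\lambda:=h(y)\ge h(p^*)$ for some $y<p^*$. We may assume $\lambda>0$. Indeed, otherwise $h\le0$ on $[p^*,r[$, so $x_0<p^*$ and we replace $y$ by $x_0$. The continuous function $k=(g-\lambda\psi)/\varphi$ is nonpositive on $[p^*,r[$, vanishes at $y$, and has $\limsup_{x\downarrow l}k(x)\le0$ by (\ref{left}). It therefore attains its maximum $\mu\ge0$ over $\I$ at some $z<p^*$.

Now $u=\lambda\psi+\mu\varphi$ is a positive solution of (\ref{ode}) with $u\ge g$ and $u(z)=g(z)$. The Lemma and (\ref{dom}), with $Z_t=e^{-\r t}u(X_t)$, give $U(z)\le g(z)$. This contradicts $z\in\C$. \quad$\Box$
\medskip

{\bf Remark.} The auxiliary functions above have known origins. The function $g-h(y)\psi$ of Step 1 appears in the last remark of \cite[Section 4]{AS13}, where maximality of $h$ at $p^*$ is assumed and monotonicity of $h$ is deduced. We use it to obtain the maximality itself. The solution $u$ tangent to $g$ is a tangent line in the coordinates of \cite{DK}. That a point where a positive solution touches $g$ from above is a stopping point is the idea underlying \cite{BL} and the work of Christensen and Irle \cite{CI}. In Theorem 2\,ii) it replaces the existence theorem for optimal stopping times from \cite{DK} used in \cite{AS13}.\\

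{\bf 5. Measurable coefficients and zero discount rate.} \quad
Let $\s>0$ and let the coefficients be merely measurable. Then ``almost every'' cannot be dropped from Theorem 1\,ii): changing $a$ at one point where $g'\ne0$ leaves the process unchanged, but can violate (\ref{Cc}) at that point. On the other hand, (\ref{Cc}) almost everywhere suffices in part i) of both theorems, because $g''$ can be redefined on a null set before the Lemma is applied. So in this case both theorems are exact equivalences, with (\ref{Cc}) read almost everywhere.

For $\r=0$ the reward for never stopping matters.
\medskip

{\bf Example.} Take $\I=\,]0,1[$, $dX_t=X_t(1-X_t)\,dW_t$ and $\r=0$, so that $\psi(x)=x$ and $\varphi(x)=1-x$. For $g(x)=\min(x,2-3x)$ and $p^*=1/2$, conditions (\ref{left}) and (\ref{A})--(\ref{Cc}) hold. If one sets $Y_\infty=0$, then for $x>2/3$ never stopping is better than $\t_{p^*}=0$, because $g(x)<0$.
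\medskip

With $\r=0$ and $Y_\infty=0$, both theorems hold once the condition $g\ge0$ on $]p^*,r[$ is added to (\ref{A})--(\ref{Cc}). This condition is necessary, by comparison with $\t=\infty$. When it holds, every supermartingale to which we applied (\ref{dom}) is nonnegative, so its limit dominates $Y_\infty$ and the proofs are unchanged.

\end{document}
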